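# The Price of Markov Options under Time Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Time dilation discounts the rewards inside an option more heavily than the option's outcome. The best behavior then depends on how long the option has been running, which a Markov option cannot observe. We show that the resulting loss does not grow with the horizon. For non-negative rewards and a constant per-decision discount, two Markov options come within a factor of $(3+\sqrt5)/2\approx2.62$ of the best history-dependent options, from every state. The factor is exact if some actions take a random time and cannot be interrupted, and otherwise the worst case is at least $2.11$. If the option policies are fixed in advance, the loss is unbounded, and we determine its order.

## 1. Introduction

The options used in reinforcement learning are usually Markov: their policies and termination conditions depend only on the current state (Sutton et al., 1999; Bacon et al., 2017). With a single discount factor, this restriction costs nothing in value.

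Harutyunyan et al. (2019) proposed *time dilation* to extend an agent's horizon. Rewards within an option are discounted by $\gamma_r$, its duration by a larger $\gamma_p$, and each termination by a per-decision factor $\gamma_d$. They also suggested using this objective to discover options. However, after $t$ steps of an option, the weight of immediate reward relative to the outcome has shrunk by $(\gamma_r/\gamma_p)^t$. A young option and an old one can therefore prefer different actions in the same state.

We ask how much value is lost by searching only over Markov options. A loss can occur at every decision, so one might expect it to compound. In fact, this depends on whether the option policies can be chosen:

- We construct two Markov options that are within a constant factor of all semi-Markov options. The factor depends only on the range of $\gamma_d$.
- We match this factor with a four-state task, for every range of $\gamma_d$. For constant $\gamma_d$, it tends to the square of the golden ratio as $\gamma_d\to1$.
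- With fixed option policies, we show that the worst-case factor is $\Theta(\sqrt{1+L})$, where $L$ is the log-ratio of the largest value to the value at the start. Two policies suffice for the lower bound.

Sections 2 and 3 give the setting and the intuition, and Section 4 the construction. Sections 5 and 6 contain the guarantees, and Section 7 the lower bounds. Proofs are deferred to the appendix.

## 2. Background

Consider a finite Markov Decision Process (MDP) $(\mathcal S,\mathcal A,p,r)$. We write $r^a(s)=r(s,a)$ and $p^aw(s)=\sum_{s'}p(s'|s,a)w(s')$, and similarly $r^\pi,p^\pi$ for a stationary policy $\pi$. Operations on functions are pointwise, and $\|\cdot\|$ is the maximum norm.

An option runs for $D\in\{1,2,\dots,\infty\}$ steps. A *Markov* option follows a stationary, possibly randomized policy, and terminates on arrival in $s$ with probability $\beta(s)$. A *semi-Markov* option may base both choices on the history since its initiation. We do not cap $D$, since a cap is itself a dependence on history.

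Fix $0<\gamma_r\le\gamma_p\le1$ with $\gamma_r<1$. The option models of Harutyunyan et al. (2019), with their diagonal per-decision discount, are

$$R^o(s)=\mathbb E_s\Big[\sum_{t<D}\gamma_r^t\,r(S_t,A_t)\Big],\qquad P^ow(s)=\mathbb E_s\big[\gamma_p^D\gamma_d(S_D)w(S_D)\,\mathbb I_{D<\infty}\big].$$

We call $R^o+P^ow$ the *payoff* of $o$ against $w$. Two assumptions hold throughout.

**Assumption 2.1.** *Rewards are non-negative.*

**Assumption 2.2.** *We have $0<\gamma_-\le\gamma_d(s)\le\gamma_+<1$, except possibly at transit states, which have a single action and $\gamma_d(s)=0$.*

Transit states are optional. They model an action in progress that cannot be interrupted, such as a lower-level skill.

For a set of options $\mathcal O$, the operator $\mathcal T_{\mathcal O}w=\sup_{o\in\mathcal O}(R^o+P^ow)$ is a monotone $\gamma_+$-contraction. Its fixed point $v_{\mathcal O}$ is the optimal value over policies on $\mathcal O$. For $\epsilon\ge0$, the usual comparison principle gives

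$$\mathcal T_{\mathcal O}w\ge w-\epsilon\ \Rightarrow\ v_{\mathcal O}\ge w-\tfrac{\epsilon}{1-\gamma_+},\qquad \mathcal T_{\mathcal O}w\le w+\epsilon\ \Rightarrow\ v_{\mathcal O}\le w+\tfrac{\epsilon}{1-\gamma_+}.\tag{1}$$

We write $v^*$ for the value of all semi-Markov options and $v^M$ for that of all Markov options. The *price* of Markov options is $v^*/v^M$.

## 3. Motivation

Imagine an agent that can work in a field or walk home. Work is rewarding but slightly dangerous, while home is the best place to start a new option. A young option should work. An old one should leave, because the reward has been discounted away and the danger has not.

A Markov option cannot make this switch by age. If it keeps working, it risks all of its future value. If it terminates so that another option can take over, it pays for an extra decision.

For a single decision, there is an easy remedy. Maximizing either the reward or the outcome, whichever is larger, secures half of the payoff. But repeating this argument loses $2^n$ over $n$ decisions. We need a way of collecting reward that preserves the future.

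## 4. Harvest and Travel Options

Let $\gamma_p<1$. A discount can be read as a survival probability (Puterman, 1994). Accordingly, suppose that a young option becomes old with probability $1-\gamma_r/\gamma_p$ at each step, and that old options earn nothing. An agent that *observes* this event has values $y$ when young and $z$ when old, where

$$y=\max_a\big[r^a+\gamma_rp^ay+(\gamma_p-\gamma_r)p^az\big],\qquad z=\max\big\{\gamma_dy,\ \max_a\gamma_pp^az\big\}.\tag{2}$$

These are the Bellman equations of a discounted MDP with $2|\mathcal S|$ states, so one linear program solves them. Iteration from zero is non-decreasing and preserves $y\ge z\ge0$.

We define two Markov options from the solution:

1. **Travel** follows a policy that maximizes $p^az$. It terminates where $z>\max_a\gamma_pp^az$.
2. **Harvest** follows a policy $\pi$ that attains the maximum for $y$. It terminates with probability

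$$\beta=\frac{k}{k+g},\qquad k=z-\gamma_pp^\pi z,\qquad g=y-z,\tag{3}$$

with $\beta=0$ wherever $k=0$.

Here $k$ is the future value that the next step gives up, and $g$ is the advantage of being young. The odds of terminating are the ratio of the two.

## 5. Approximation Analysis

We first show that the observer of Section 4 is at least as strong as any history-dependent agent.

**Lemma 1.** *Let $z,g\ge0$ and $\gamma_dv\le z$. Suppose that, for every action $a$,*

$$\gamma_pp^az\le z,\qquad u^a:=r^a+\gamma_rp^ag+\gamma_pp^az\le z+g.$$

*Then $R^o+P^ov\le\max_au^a$ for every semi-Markov option. If the inequalities instead hold for a stationary policy $\pi$, then $R^o+P^ov\le u^\pi$ for every option that follows $\pi$.*

The next lemma explains the form of Eq. (3). Its case $g=0$ covers Travel.

**Lemma 2.** *Let $\gamma_p<1$ and $z,g\ge0$, and let $\pi$ satisfy $h:=\gamma_pp^\pi z\le z$. Put $k=z-h$. Let $o$ follow $\pi$, with $\beta=k/(k+g)$ on $\{k>0\}$ and $\beta=0$ elsewhere.*

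*(i) If $\gamma_dw\ge\theta(z+g)$ on $\{k>0\}$ for some $\theta\ge0$, then $P^ow\ge\theta h$.*

*(ii) If $b:=r^\pi+\gamma_rp^\pi g$ satisfies $g=\max\{b-k,0\}$, then $R^o=b$.*

Both lemmas are proven in Appendix B. They yield the main result.

**Theorem 1.** *Let $\kappa=(1-\gamma_-)/(1-\gamma_+)$, and let $\Lambda$ be the larger root of*

$$\Lambda^2-(1+\kappa+\gamma_-)\Lambda+\gamma_-=0.\tag{4}$$

*Then $v^*\le\Lambda v^M$. Moreover, if $\gamma_p<1$, the set $\mathcal O=\{\text{Harvest},\text{Travel}\}$ satisfies*

$$v^*\le y\le\Lambda\,v_{\mathcal O}.$$

*If $\gamma_p=1$, then for every $\epsilon>0$ some pair $\mathcal O$ of Markov options satisfies $v^*\le\Lambda v_{\mathcal O}+\epsilon$.*

See Appendix C for the proof. When $\gamma_-=\gamma_+=\gamma$, the factor is

$$\Lambda=1+\frac{\gamma+\sqrt{\gamma^2+4}}2<\frac{3+\sqrt5}2.$$

It is thus bounded uniformly in the size of the MDP, the option durations, and all three discounts. In general $1+\kappa<\Lambda<2+\kappa$, so the price is governed by how unevenly terminations are charged across states.

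## 6. Fixed Option Policies

Often a finite set $\Pi$ of stationary policies is given, and only terminations can be designed. Let $v^*_\Pi$ and $v^M_\Pi$ be the values of all options that follow a member of $\Pi$, with history-dependent and Markov terminations respectively. In this section $\gamma_d\equiv\gamma$.

**Proposition 1.** *If $|\Pi|=1$, then $v^*_\Pi\le2v^M_\Pi$.*

With several policies, even traveling requires decisions, and losses can accumulate. There is then a tradeoff between the approximation factor and the per-decision discount.

**Lemma 3.** *For $\lambda>0$, define $\gamma'$ by*

$$\frac{\gamma}{\gamma'}=1+\frac{1-\gamma}{\lambda(1+\lambda\gamma)},$$

*and let $v^*_{\Pi,\gamma'}$ denote $v^*_\Pi$ computed with $\gamma_d\equiv\gamma'$. Then $v^*_{\Pi,\gamma'}\le(1+\lambda)v^M_\Pi$.*

The construction uses two terminations per policy. Giving up a factor of order $\lambda$ once leaves a loss of order only $\lambda^{-2}$ per decision. Balancing the two gives the following bound, proven with the lemma in Appendix D.

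**Theorem 2.** *Let $v^*_\Pi(s)>0$ and $L=\log\big(\|v^*_\Pi\|/v^*_\Pi(s)\big)$. Then*

$$v^*_\Pi(s)\le\sqrt e\,\Big(1+\sqrt{2(1+L)/\gamma}\Big)\,v^M_\Pi(s).$$

## 7. Worst-Case Tasks

We now give tasks that match these bounds. Both have $\gamma_p=1$ and an absorbing state $\bot$. Unspecified rewards are zero.

### 7.1. Field and Home

This task formalizes Section 3. It has a field $F$ with $\gamma_d(F)=\gamma_-$, a home $H$ with $\gamma_d(H)=\gamma_+$, and a transit state $X$.

- At $F$, *work* pays $\rho$ and leads to $\bot$ with probability $\delta$. A surviving agent moves to $X$ with probability $\nu$ and otherwise stays.
- At $F$, *leave* moves to $H$ with probability $\eta$ and otherwise stays.
- From $X$, the agent returns to $F$ after a geometric wait.
- From $H$, the agent moves to $F$ with reward $\ell=1/\gamma_+-1$.

**Theorem 3.** *For every $0<\gamma_-\le\gamma_+<1$, the supremum of $v^*(F)/v^M(F)$ over these tasks and over $\gamma_r$ is $\Lambda$. With the transit state removed, it is at least $1+\kappa$, and it exceeds $2.11$ when $\gamma_-=\gamma_+$ is close enough to one.*

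The proof is in Appendix E. Hence no collection of Markov options has a better guarantee than Harvest and Travel under our assumptions. The appendix also shows that no multiplicative guarantee holds without Assumption 2.1.

### 7.2. Chain of Gates

There are two actions, and $\Pi$ consists of the two constant policies. The agent starts at $E_0$. Stage $i=1,\dots,N$ has an ordinary waiting state $X_i$, a gate $G_i$ and an exit $E_i$. The *own* action of stage $i\ge0$ is $i\bmod2$.

- At $X_i$, the own action moves to $G_i$ with probability $\eta$ and otherwise stays.
- At $G_i$, the own action pays $(1-\gamma)\gamma^{-i}$. It leads to $\bot$ with probability $\delta$ and otherwise to $E_i$.
- At $G_i$ or $E_i$ with $i<N$, the other action leads to $G_{i+1}$ with probability $\epsilon$ and otherwise to $X_{i+1}$.
- All remaining choices lead to $\bot$.

A gate is worth passing only for an option that has not waited.

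**Theorem 4.** *For all $\gamma,\gamma_r\in(0,1)$, there are $C>0$ and a sequence of these tasks along which $v^*_\Pi(E_0)/v^M_\Pi(E_0)$ tends to infinity and is at least $C\sqrt{1+L}$.*

The proof is in Appendix F.

## 8. Related Work

Harutyunyan et al. (2019) analyze convergence, bias and variance for given options. They do not compare classes of options. The per-decision discount resembles the deliberation cost of Harb et al. (2018), but it is the gap between $\gamma_r$ and $\gamma_p$ that makes age relevant here.

The closest results concern sums of differently discounted returns. Feinberg & Shwartz (1994) show that stationary policies need not be $\epsilon$-optimal for such criteria. Bahmani et al. (2026) construct optimal counting strategies and show that optimizing stationary ones is NP-hard. Designing one option against a known continuation value is a problem of this type. In our setting, every termination restarts the clock, and the continuation value inherits all later losses.

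Chatterjee & Majumdar (2010) study games that are discounted only at an upper level, where memoryless strategies are optimal. Their lower level has no rewards, so the conflict of Section 3 does not arise. In general, hiding a variable such as age can make memoryless policies arbitrarily bad (Singh et al., 1994).

Several ingredients are borrowed. Eq. (2) is an information relaxation (Brown et al., 2010), with a randomly ending first phase as in Harris & Laibson (2013). A comparison with such an observer is a prophet inequality (Krengel & Sucheston, 1977; see Kessel et al., 2021, for a stationary version). Eq. (3) is in the spirit of replacing memory by randomization (Raghavan & Snir, 1994) and of randomized cost balancing (Levi & Shi, 2013).

## 9. Discussion

Markov options remain an adequate class under time dilation when their policies are designed together with their terminations and $\gamma_d$ is reasonably uniform. If the policies are fixed, or if $1-\gamma_d$ varies widely, giving options access to their age can be worth an arbitrarily large factor.

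One constant remains open. With constant $\gamma_d$ and no transit states, we have only placed the worst-case price between $2.11$ and $2.62$. Our results also concern planning with a known model. Since Eq. (2) describes an ordinary MDP, learning the two options from samples is a natural next step.

## A. The Case $\gamma_p=1$

For any $\mathcal O$, the value $v_{\mathcal O}$ is non-negative, and hence non-decreasing in $\gamma_p$. It is also continuous as $\gamma_p\uparrow1$.

To see this, let $v$ be the value at $\gamma_p=1$. For each $s$, choose an option whose payoff against $v$ is at least $v(s)-\epsilon$. By monotone convergence, these finitely many payoffs are at least $v(s)-2\epsilon$ for $\gamma_p$ near one. Eq. (1) then gives $v_{\mathcal O}\ge v-2\epsilon/(1-\gamma_+)$.

Our upper bounds at $\gamma_p=1$ therefore follow by using the options built for $\gamma_p$ near one. In Appendices C and D we assume $\gamma_p<1$.

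## B. Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\phi_t=\gamma_p^tz+\gamma_r^tg$. Since $\gamma_p\ge\gamma_r$,

$$\gamma_r^tr^a+p^a\phi_{t+1}=\gamma_r^tu^a+(\gamma_p^t-\gamma_r^t)\gamma_pp^az\le\gamma_r^t(z+g)+(\gamma_p^t-\gamma_r^t)z=\phi_t.$$

So $M_t=\sum_{i<t}\gamma_r^ir(S_i,A_i)+\phi_t(S_t)$, stopped at $D$, is a non-negative supermartingale. Because $\gamma_p^t\gamma_dv\le\phi_t$, the realized payoff is at most $\liminf_tM_{t\wedge D}$. By Fatou's lemma and $D\ge1$, its expectation is at most $\mathbb E_sM_1\le\max_au^a(s)$. For a fixed policy, replace $a$ by $\pi$ throughout. ∎

**Lemma 2.** (i) The function $P^ow$ is the fixed point of the monotone contraction

$$\Phi f=\gamma_pp^\pi\big[(1-\beta)f+\beta\gamma_dw\big].$$

The definition of $\beta$ gives

$$(1-\beta)h+\beta(z+g)=h+\beta(k+g)=z.$$

Since $\beta$ vanishes outside $\{k>0\}$, we get $\Phi(\theta h)\ge\theta\gamma_pp^\pi z=\theta h$. Hence $P^ow\ge\theta h$.

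(ii) We claim that $(1-\beta)b=g$. If $k=0$, then $\beta=0$ and $b=g$. If $k,g>0$, then $b=k+g$. If $k>0=g$, then $\beta=1$. The claim holds in each case, so $b=r^\pi+\gamma_rp^\pi[(1-\beta)b]$. The unique solution of this equation is $R^o$. ∎

## C. Proofs of Theorem 1 and Proposition 1

**Theorem 1.** By Eq. (2), Lemma 1 applies with $v=y$ and $g=y-z$, and $\max_au^a=y$. Eq. (1) gives $v^*\le y$.

For the other inequality, set

$$\theta_2=\gamma_-/\Lambda<1,\qquad\theta_1=1-\gamma_+(1-\theta_2),\qquad w=\max\{\theta_1z,\ g+\theta_2z\}.$$

Using $1-\gamma_+\gamma_-=(1-\gamma_+)(\kappa+\gamma_-)$, Eq. (4) rearranges to $(\Lambda-1)\theta_1=1-\theta_2$. Therefore

$$y=(g+\theta_2z)+(\Lambda-1)\theta_1z\le\Lambda w.\tag{5}$$

Also, at any state where $z=\gamma_dy$,

$$\gamma_d(g+\theta_2z)=\big(1-\gamma_d(1-\theta_2)\big)z\ge\theta_1z.\tag{6}$$

*Harvest.* Its policy has $h+b=y$, so $b=g+k$ and Lemma 2(ii) applies. Transit states have $k=0$ by Eq. (2). At all other states, Eq. (5) gives $\gamma_dw\ge\gamma_-y/\Lambda=\theta_2(z+g)$. By Lemma 2, the payoff of Harvest against $w$ is at least

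$$b+\theta_2h=g+k+\theta_2(z-k)\ge g+\theta_2z.$$

*Travel.* For its policy, $k>0$ implies $z=\gamma_dy$, and then $\gamma_dw\ge\theta_1z$ by Eq. (6). Lemma 2(i), with $0$ in place of $g$, shows that its payoff is at least $\theta_1h$. This equals $\theta_1z$ where $k=0$. Where $k>0$, Eq. (6) gives $\theta_1z\le g+\theta_2z$, which Harvest already secures.

Thus $\mathcal T_{\mathcal O}w\ge w$, and $v_{\mathcal O}\ge w\ge y/\Lambda$. ∎

**Proposition 1.** Regard the policy as the only action, and repeat the proof with $\theta_1=1/(1+\gamma)$ and $\theta_2=\gamma\theta_1$. Eq. (6) still holds, and Eq. (5) holds with $2$ in place of $\Lambda$. The two options now have the same $k$. On $\{k>0\}$ we have $z=\gamma y$, so $\gamma w\ge\theta_1z=\theta_2y$, which is the condition that Harvest needs. ∎

## D. Proofs of Lemma 3 and Theorem 2

**Lemma 3.** For $\pi\in\Pi$, consider the system

$$y_\pi=\max\{\gamma'v,u_\pi\},\qquad z_\pi=\max\{\gamma'v,h_\pi\},$$

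where

$$u_\pi=r^\pi+\gamma_rp^\pi y_\pi+(\gamma_p-\gamma_r)p^\pi z_\pi,\qquad h_\pi=\gamma_pp^\pi z_\pi,\qquad v=\max_\pi u_\pi.$$

It defines a $\gamma_p$-contraction that preserves $y_\pi\ge z_\pi\ge0$. At its fixed point, put $g_\pi=y_\pi-z_\pi$, $k_\pi=z_\pi-h_\pi$ and $b_\pi=r^\pi+\gamma_rp^\pi g_\pi$. Then $u_\pi=h_\pi+b_\pi$ and $y_\pi=\max\{z_\pi,u_\pi\}$, so $g_\pi=\max\{b_\pi-k_\pi,0\}$. Lemma 1 and Eq. (1), with per-decision discount $\gamma'$, give $v^*_{\Pi,\gamma'}\le v$.

Now set

$$\theta_2=\frac{\gamma}{1+\lambda\gamma},\qquad\theta_1=\frac{1-\theta_2}{\lambda},\qquad w=\max_\pi\max\{\theta_1h_\pi,\ b_\pi+\theta_2h_\pi\}.$$

Substitution shows that $\theta_1\ge\theta_2$ and $(1+\lambda)\theta_1\gamma'=\gamma$. We also have

$$u_\pi=(b_\pi+\theta_2h_\pi)+\lambda\theta_1h_\pi\le w+\lambda\theta_1h_\pi,\tag{7}$$

so $v\le(1+\lambda)w$.

On $\{k_\pi>0\}$ we have $z_\pi=\gamma'v$, and hence $\theta_1z_\pi\le\gamma w$. On the same set, Eq. (7) and $h_\pi\le z_\pi$ give $u_\pi\le(1+\lambda\gamma)w$. These two bounds imply $\theta_2y_\pi\le\gamma w$ there.

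Apply Lemma 2 to $\pi$ with the true discount $\gamma$, once with $g=0$ and once with $g=g_\pi$. This yields Markov options whose payoffs against $w$ are at least $\theta_1h_\pi$ and $b_\pi+\theta_2h_\pi$. By Eq. (1), $v^M_\Pi\ge w\ge v/(1+\lambda)$. ∎

**Theorem 2.** Take a policy over the semi-Markov options for $\Pi$ with value $V>0$ at $s$. Write $V=\sum_{n\ge0}V_n$, where $V_n$ is the expected discounted reward of the option that follows the $n$th termination. Then $\sum_{n\ge j}V_n\le\gamma^j\|v^*_\Pi\|$. With $L'=\log(\|v^*_\Pi\|/V)$,

$$\bar n:=\sum_n\frac{nV_n}V\le\sum_{j\ge1}\min\{1,e^{L'}\gamma^j\}\le\int_0^\infty\min\{1,e^{L'}\gamma^x\}\,dx=\frac{1+L'}{\log(1/\gamma)}.$$

Under $\gamma'$, the same policy earns $\sum_n(\gamma'/\gamma)^nV_n$, which is at least $V(\gamma'/\gamma)^{\bar n}$ by Jensen's inequality. Moreover,

$$\log\frac{\gamma}{\gamma'}\le\frac{1-\gamma}{\gamma\lambda^2}\le\frac{\log(1/\gamma)}{\gamma\lambda^2}.$$

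Letting $V\to v^*_\Pi(s)$ and applying Lemma 3 gives

$$v^*_\Pi(s)\le(1+\lambda)\exp\Big(\frac{1+L}{\gamma\lambda^2}\Big)v^M_\Pi(s).$$

Choose $\lambda^2=2(1+L)/\gamma$. ∎

## E. Proof of Theorem 3

Write $c_\pm=1-\gamma_\pm$. Let $\sigma=\mathbb E\gamma_r^J$, where $J\ge1$ is the time from a work action until the agent is next at $F$, given survival. Set

$$\rho=\Big(\sqrt{(1-\sigma)c_-}+\sqrt{\sigma\gamma_-\delta}\Big)^2.$$

**Markov options.** Fix all parameters except $\eta$, with $\delta>0$. Let $w(F)=w(X)=1$, $w(H)=1/\gamma_+$ and $w(\bot)=0$, so that $\gamma_dw\le1$. We show that every Markov option has payoff at most $w+O(\sqrt\eta)$ against $w$, uniformly over options. Terminating at $X$ yields zero, so we may assume $\beta(X)=0$.

Start at $F$, and let $m$ be the probability of choosing work. If $m\le\sqrt\eta$, the expected reward is at most $(\rho\sqrt\eta+\ell\eta)/(1-\gamma_r)$. The payoff is then at most $1+O(\sqrt\eta)$.

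If $m>\sqrt\eta$, the probability of reaching $H$ is at most $\eta/(m\delta)\le\sqrt\eta/\delta$. Realized payoffs are bounded independently of $\eta$, so it suffices to bound the payoff by one when $\eta=0$.

In that case, terminating before the first work action pays $\gamma_-<1$. Otherwise, let $\xi$ be the probability of continuing from a survived work action to the next one, and put $\zeta=1-(1-\delta)\xi$. The expected reward is at most $\rho/(1-\sigma(1-\zeta))$. The option terminates before absorption with probability $1-\delta/\zeta$. Its payoff is therefore at most

$$\frac{\rho}{1-\sigma+\sigma\zeta}+\gamma_-\Big(1-\frac\delta\zeta\Big)\le1,$$

because $\rho\le(1-\sigma+\sigma\zeta)(c_-+\gamma_-\delta/\zeta)$ by Cauchy–Schwarz.

An option started at $X$ or $H$ reaches $F$ having earned $0$ or $\ell$, respectively. It then terminates, or continues as above with more heavily discounted rewards. Since $\ell+1=w(H)$, the claim holds at these states too. By Eq. (1),

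$$v^M(F)\le1+O(\sqrt\eta).\tag{8}$$

**Semi-Markov options.** Consider an option that goes to the field if necessary, works for a while, then leaves until it reaches $H$ and terminates. Let $R$ be the expected discounted reward of the working phase and $Q$ its survival probability. Repeating this option gives

$$V(F)=R+Q\gamma_+V(H),\qquad V(H)=\ell+\gamma_rR+Q\gamma_+V(H).$$

Solving, and using $\gamma_+\ell=c_+$,

$$v^*(F)\ge V(F)\ge\frac{\gamma_rR+c_+Q}{1-\gamma_+Q}.\tag{9}$$

This bound does not involve $\eta$, which we can therefore send to zero after choosing the other parameters.

*With the transit state.* Work until the first visit to $X$. Let $\gamma_r\to1$, while lengthening the wait at $X$ so that its expected discount tends to zero. Then $\sigma\to1-\nu$, and

$$R-\frac{\rho}{\delta+(1-\delta)\nu}\to0,\qquad Q=\frac{(1-\delta)\nu}{\delta+(1-\delta)\nu}.$$

With $\rho$ at its limiting value, the right side of Eq. (9) tends to

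$$\frac{\rho+(1-\delta)\nu c_+}{\delta+(1-\delta)\nu c_+}.$$

Put $\delta=\tau x_1^2$ and $\nu=\tau x_2^2/c_+$ with $x_1,x_2>0$. As $\tau\to0$, this tends to

$$\frac{(\sqrt{\gamma_-}\,x_1+\sqrt\kappa\,x_2)^2+x_2^2}{x_1^2+x_2^2},\qquad\text{the Rayleigh quotient of}\quad\begin{pmatrix}\gamma_-&\sqrt{\gamma_-\kappa}\\\sqrt{\gamma_-\kappa}&1+\kappa\end{pmatrix}.$$

The matrix has trace $1+\kappa+\gamma_-$ and determinant $\gamma_-$, so its largest eigenvalue is $\Lambda$. Its entries are positive, so this eigenvalue has a positive eigenvector. By Eq. (8) and Theorem 1, the supremum is exactly $\Lambda$.

*Without the transit state.* Take $\nu=0$, so that $\sigma=\gamma_r$. Put $\gamma_r=1-\tau$ and $\delta=\tau Ac_+$, and work for $\lceil T/\tau\rceil$ steps. As $\tau\to0$,

$$R\to c_+\big(\sqrt\kappa+\sqrt{\gamma_-A}\big)^2\,\frac{1-e^{-(1+Ac_+)T}}{1+Ac_+},\qquad Q\to e^{-Ac_+T}.$$

Letting $A\to0$ and then $T\to\infty$ in Eq. (9) gives $1+\kappa$. Letting $\gamma_-=\gamma_+\to1$ instead gives

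$$\frac{1+(1+\sqrt A)^2(1-e^{-T})}{1+AT},$$

which exceeds $2.11$ at $A=0.04$ and $T=3$. ∎

**Signed rewards.** Take an instance above with $\gamma_rV(F)>3/2$ and $\eta$ small. Add a start state that moves to $F$ with reward $-3/2$. Its semi-Markov value is at least $\gamma_rV(F)-3/2>0$, while its Markov value is at most $-1/2+O(\sqrt\eta)<0$.

## F. Proof of Theorem 4

Let $c=1-\gamma$, $\epsilon\le\gamma/2$, $\delta=2\epsilon c/\gamma\le c$ and $N=\lceil1/(\epsilon\delta)\rceil$. Choose $\eta$ so that the expected $\gamma_r$-discount of a wait is at most $\epsilon$.

**Markov options.** Put $w(G_i)=w(E_i)=\gamma^{-i}$, $w(X_i)=\gamma^{1-i}$ and $w(\bot)=0$. Consider an option that follows the own action of stage $i\ge1$. Let $\xi=1-\beta(G_i)$, and measure payoffs against $w$ in units of $\gamma^{-i}$.

- Started at $G_i$, its payoff is at most $c+(1-\delta)\gamma\le1$.
- On arrival at $G_i$ at age $t$, its remaining payoff is at most $\gamma+\xi(\gamma_r^tc-\delta\gamma)$.
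- Terminating at $X_i$ pays $\gamma^2\le\gamma-\xi\delta\gamma$. So, starting or arriving at $X_i$, its remaining payoff is at most $\gamma+\xi(\epsilon c-\delta\gamma)\le\gamma$.
- Started at the gate or exit of stage $i-1$, its payoff is consequently at most $\gamma+\xi(2\epsilon c-\delta\gamma)=\gamma$.

Each starting payoff is at most $w$, and all other starts lead to $\bot$ without reward. By Eq. (1), $v^M_\Pi(E_0)\le1$.

**Semi-Markov options.** Use one option per stage. It passes the gate if it arrives at age one, and then terminates at the exit. Otherwise it terminates on reaching the gate. Each stage is survived with probability $1-\epsilon\delta$, so

$$v^*_\Pi(E_0)\ge\sum_{i=1}^N\gamma^{i-1}(1-\epsilon\delta)^{i-1}\,\epsilon\gamma_rc\,\gamma^{-i}=\frac{\gamma_r}{2\epsilon}\big(1-(1-\epsilon\delta)^N\big)\ge\frac{\gamma_r}{4\epsilon}.$$

The total reward on any trajectory is at most $\sum_ic\gamma^{-i}\le\gamma^{-N}$. For $\epsilon\le\gamma_r/4$ we thus have $L\le N\log(1/\gamma)=O(\epsilon^{-2})$. The price is at least $\gamma_r/(4\epsilon)$, and letting $\epsilon\to0$ proves both claims. ∎
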